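# An Elementary Proof of the Scaling Law for Active Uniqueness Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator of many AI models needs to know whether one of them is reproducible as a convex mixture of the rest. The main theorem of You (2026) prices this decision in a local linear model: order $d\sigma^2\gamma^{-2}\log(Nd/\delta)$ noisy queries per model suffice, and the dependence on $\sigma$, $\gamma$ and $\delta$ is optimal. Here we derive both halves from one scalar random variable, the exponential of the average noise at a single model and design point. First, its mean gives the upper bound, with an explicit constant and with no concentration inequality for vectors. Second, its second moment gives the lower bound, with no information-theoretic inequality. Third, averaging copies of it shows that the whole factor $\log(Nd/\delta)$ is necessary when repetitions at each design point are capped. The only probabilistic inequalities we use are those of Markov and Cauchy–Schwarz.

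## Introduction

Organisations that maintain many predictive models must decide which ones are worth keeping. You [1] turned this into a statistical question: query a target and its peers at matched inputs, and ask whether the target lies outside the convex hull of the peers. The central quantitative result of that work is a scaling law for the number of queries. It consists of an upper bound, a minimax lower bound and a consequence for estimation [1, Appendices B.2–B.4]. This law is our subject. The results of [1] on observational logs and Shapley values are separate explicit examples.

The proof in [1], the only one we know, rests on two quoted tools. Its upper bound applies a concentration inequality for norms of sub-Gaussian vectors to the estimated coefficients, then treats unique and non-unique targets in turn. Its lower bound computes a Kullback–Leibler divergence and applies the Bretagnolle–Huber inequality. Closely related is the work of Blanchard, Carpentier and Gutzeit [2], who analyse the distance test for a known convex set under Gaussian noise using a chi-squared deviation inequality. Sequential tests of convex hull membership are studied in [3, 4].

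Our simplification is to work with the *table of responses*, which has one cell for each model and design point. The auditor's statistic is a Lipschitz function of this table, so a wrong verdict requires a large error in some single cell. Conversely, the hard instances differ in a single cell. Both halves of the law therefore concern one scalar average, and one exponential moment settles them.

The ingredients are classical. The exponential variable is Chernoff's [5]. Bounding testing error by the second moment of a likelihood ratio is a standard method [6, 7], and the Gaussian moments we need also appear in [2, Section 6.2.1] and [8, Section 4.1]. Counting the cells that can individually reverse a verdict follows the sensitivity bound of Reischuk and Schmeltz [9]. From [1] we keep the protocol, the principle that accurate estimates give a correct verdict, the two-point instance and the reduction from estimation to testing. Our contribution is the shorter derivation and the extended lower bound that it yields.

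Results describes the argument and compares it with the original. Methods fixes the model. The Appendix contains the formal statements and complete proofs, which rely on none of the cited work.

## Results

### One Variable Controls the Audit

**Notation.** There are $N$ models and $d$ design points, with invertible feature matrix $\Phi$. Each of the $Nd$ cells is queried $r$ times under noise with variance proxy $\sigma^2$. The auditor must distinguish margin zero from margin at least $\gamma$, with error probability at most $\delta$.

For a cell with average noise $\bar\varepsilon$ and a real number $a$, consider
$$
L(a)=\exp\Big\{\frac{r}{\sigma^2}\Big(a\bar\varepsilon-\frac{a^2}{2}\Big)\Big\},
\qquad s=\frac{ra^2}{\sigma^2}. \tag{1}
$$
Sub-Gaussianity says that $L(a)$ has mean at most one. Under Gaussian noise, $L(a)$ is also the likelihood ratio for shifting the cell by $a$, and its second moment is $e^s$.

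### The First Moment Gives the Sample Complexity

A wrong verdict forces one of $2Nd$ variables of the form (1) to be exponentially large. Markov's inequality for their sum then shows that
$$
r\ge 64\kappa^2\,\frac{\sigma^2}{\gamma^2}\log\frac{Nd}{\delta}
$$
repetitions suffice, where $\kappa$ is an explicit norm of $\Phi^{-1}$ (Appendix A.1). Each model receives $dr$ queries, which is the rate of [1].

The matrix $\Phi$ enters only through a deterministic inequality, so we never need the distribution of a random vector. The hypotheses become weaker as a result: noise may be arbitrarily dependent across models and design points, as when models share random seeds.

### The Second Moment Gives Optimality

Cauchy–Schwarz shows that a test with total error at most $2\delta$ requires $\mathbb E L^2\ge 1/(2\delta)$. For the two-point instance of [1], this gives
$$
r\ge \frac{\sigma^2}{2\gamma^2}\log\frac1\delta
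\qquad\text{for all }\delta\in(0,1/4)
$$
(Appendix A.2). We apply Cauchy–Schwarz to $L$ itself. The familiar centred version bounds the total error below by $1-\frac12(\mathbb EL^2-1)^{1/2}$, which is vacuous once $\mathbb EL^2\ge5$ and so cannot produce $\log(1/\delta)$.

This route also repairs a small gap. The Bretagnolle–Huber argument produces $\log(1/(4\delta))$, which [1] bounds below by a constant multiple of $\log(1/\delta)$ throughout $(0,1/4)$. That comparison fails as $\delta\uparrow1/4$. Our proof covers the whole stated range.

### The Full Logarithm Is Necessary

The lower bound of [1] involves neither $N$ nor $d$. Appendix B recovers both by averaging (1) over cells that can each reverse the verdict. This extension is not needed for the original theorem.

Let $r^*$ be the smallest number of queries allowed per cell for which some auditor has error at most $\delta<1/4$ under independent Gaussian noise. Then
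$$
\frac{\kappa_0^2}{4}\,\frac{\sigma^2}{\gamma^2}\log\frac{Nd}{\delta}
\;\le\; r^*\;\le\;
\Big\lceil 64\kappa^2\,\frac{\sigma^2}{\gamma^2}\log\frac{Nd}{\delta}\Big\rceil, \tag{2}
$$
where $\kappa_0$ is the length of the shortest column of $\Phi^{-1}$.

## Discussion

The proof explains each factor of the scaling law. Resolving one cell costs order $\sigma^2/\gamma^2$ queries, guarding all cells at once costs the logarithm, and each model has $d$ cells.

The optimality in (2) has two limits. First, as in [1], the constants depend on $\Phi$ and hence may depend on $d$, so we claim no sharp dimension dependence for the Euclidean margin. The proofs hold for any norm, however. If the margin is measured by the largest discrepancy at a design point, $\|v\|=\|\Phi v\|_\infty$, then $\kappa=\kappa_0=1$ and (2) has universal constants. Second, (2) concerns a cap on every cell. It does not give the total cost for an auditor who moves budget between cells, a freedom that removes logarithms in related problems [10].

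## Methods

### Response Tables and the Margin

We use the local linear model of [1]. Model $j\in\{1,\dots,N\}$, with $N\ge2$, responds to an input–dose pair with $\phi(x,\theta)^\top\beta_j$. The feature map $\phi$ is known and $\beta_j\in\mathbb R^d$ is unknown. The features of $d$ design points form the rows of an invertible matrix $\Phi$. The response table $y\in\mathbb R^{N\times d}$ lists the vectors $y_j=\Phi\beta_j$, and every table arises from some coefficients.

Fix a target $t$ and let $\Delta$ be the simplex of weights on its peers. Define
$$
D(y)=\min_{w\in\Delta}\Big\|\Phi^{-1}\Big(y_t-\sum_{j\ne t}w_jy_j\Big)\Big\|,
\qquad
\kappa=\max_{z\in[-1,1]^d}\|\Phi^{-1}z\|.
$$
The margin $D(y)$ is the distance from $\beta_t$ to the convex hull of the peer coefficients. The norm is Euclidean in [1] and may be any fixed norm here. Given $\gamma>0$, the correct verdict is *non-unique* if $D(y)=0$ and *unique* if $D(y)\ge\gamma$.

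### Noise and the Auditing Rule

The $i$-th query to a cell returns its entry plus noise $\varepsilon_i$. Within a cell the noises are independent and sub-Gaussian: $\mathbb Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$. Let $\bar y$ be the table of averages of $r$ queries. The rule of [1] estimates $\beta_j$ by $\Phi^{-1}\bar y_j$ and declares the target unique exactly when $D(\bar y)>\gamma/2$.

Taking $\lambda=a/\sigma^2$ and multiplying over the $r$ repetitions gives
$$
\mathbb EL(a)\le1. \tag{3}
$$

By *Gaussian noise* we mean that all noises are independent $\mathcal N(0,\sigma^2)$. In that case
$$
L(a)=\prod_{i=1}^r\frac{e^{-(\varepsilon_i-a)^2/(2\sigma^2)}}{e^{-\varepsilon_i^2/(2\sigma^2)}}
$$
is the likelihood ratio for adding $a$ to the cell, and its mean is one. Since (1) gives $L(a)^2=e^sL(2a)$, we obtain
$$
\mathbb EL(a)^2=e^s. \tag{4}
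$$

## Appendix A. Proof of the Scaling Law

### A.1 Upper Bound

We begin with the statement of [1, Appendix B.2], with the constant $C=64\kappa^2$.

**Proposition 1 (Sufficient repetitions).** *Let $\delta\in(0,1)$, and suppose that $D(y)=0$ or $D(y)\ge\gamma$. If $r\ge64\kappa^2\sigma^2\gamma^{-2}\log(Nd/\delta)$, then the auditing rule errs with probability at most $\delta$.*

*Proof.* Let $M$ be the largest absolute entry of $\bar y-y$. For every $w\in\Delta$, replacing $y$ by $\bar y$ changes each coordinate of $y_t-\sum_{j\neq t} w_jy_j$ by at most $2M$. Hence
$$
|D(\bar y)-D(y)|\le2\kappa M.
$$
A wrong verdict makes the left side at least $\gamma/2$, so some cell has $|\bar\varepsilon|\ge a:=\gamma/(4\kappa)$. In that cell $L(a)+L(-a)\ge e^{s/2}$. By (3), the sum of $L(a)+L(-a)$ over all cells has mean at most $2Nd$. Markov's inequality bounds the error probability by
$$
2Nd\,e^{-s/2}
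=2Nd\exp\Big(-\frac{r\gamma^2}{32\kappa^2\sigma^2}\Big)
\le\frac{2\delta^2}{Nd}\le\delta. \qquad\blacksquare
$$

### A.2 Lower Bounds for Detection and Estimation

The next proposition contains the statements of [1, Appendices B.3 and B.4], with the constant $c=1/2$.

**Proposition 2 (Necessary repetitions).** *Let $d=1$ and $\phi\equiv1$, let all peer coefficients be zero, and let the noise be Gaussian. Fix $\delta\in(0,1/4)$. Suppose that a possibly adaptive, randomised procedure queries the target at most $r$ times and does one of the following:*

1. *it tests $\beta_t=0$ against $\beta_t=\gamma$ with error probabilities summing to at most $2\delta$;*
2. *it returns $\widehat\beta$ with $\mathbb P(|\widehat\beta-\beta_t|\ge\gamma/2)\le\delta$ for both $\beta_t\in\{0,\gamma\}$.*

*Then $r\ge\frac12\sigma^2\gamma^{-2}\log(1/\delta)$.*

*Proof.* Thresholding $\widehat\beta$ at $\gamma/2$ reduces the second case to the first. Since $\phi$ is constant, we may draw $r$ target observations in advance and let the procedure read them in order. Let $P$ and $Q$ be the laws, under $\beta_t=0$ and $\beta_t=\gamma$, of these observations together with all other randomness the procedure uses. Then $L=dQ/dP$ equals $L(\gamma)$.

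Let $A$ be the event that the test chooses $Q$, and put $b=Q(A^c)\le2\delta$. Because $4\delta\le1$,
$$
P(A)\le2\delta-b\le2\delta(1-b)^2=2\delta\,Q(A)^2.
$$
Cauchy–Schwarz gives $Q(A)^2=(\mathbb E_P[L1_A])^2\le P(A)\,\mathbb E_PL^2$. Since $Q(A)>0$, the two inequalities imply
$$
\mathbb E_PL^2\ge\frac1{2\delta}. \tag{5}
$$
By (4), $e^{r\gamma^2/\sigma^2}\ge1/(2\delta)\ge\delta^{-1/2}$. Taking logarithms finishes the proof. $\blacksquare$

This completes the proof of the scaling law.

## Appendix B. Dependence on the Numbers of Models and Design Points

The derivation of (5) used only $L=dQ/dP$ and $P(A)+Q(A^c)\le2\delta<1/2$. We now apply it with $Q$ a mixture. Write $\kappa_0=\min_\ell\|\Phi^{-1}e_\ell\|$, where $e_1,\dots,e_d$ is the standard basis.

**Proposition 3 (Necessity of the full logarithm).** *Let the noise be Gaussian and $\delta\in(0,1/4)$. Suppose that a possibly adaptive, randomised auditor queries only the $Nd$ cells, each at most $r$ times. If it errs with probability at most $\delta$ on every table with $D(y)=0$ or $D(y)\ge\gamma$, then*
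$$
r\ge\frac{\kappa_0^2}{4}\,\frac{\sigma^2}{\gamma^2}\log\frac{Nd}{\delta}.
$$

*Proof.* Put $a=\gamma/\kappa_0$ and consider two tables.

- The zero table has margin zero. Raising any one of the target's $d$ cells by $a$ makes the margin at least $\gamma$.
- The table whose only non-zero entry is $y_{t,1}=a$ has margin at least $\gamma$. Lowering that entry by $a$, or raising the first entry of any one peer by $a$, makes the target equal to a peer. This gives $N$ cells.

One of these tables therefore has $m=\max(N,d)$ cells, each of which reverses the correct verdict when shifted by $a$ in a suitable direction.

Draw $r$ observations per cell in advance, and let $P$ be the law of the observations and the auditor's randomness under that table. Let $Q$ be the uniform mixture of the $m$ shifted laws. Under $P$, the ratio $L=dQ/dP$ is an average of $m$ independent variables $L(\pm a)$. By (4), each has mean one and variance $e^s-1$.

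Let $A$ be the event that the auditor returns the reversed verdict. Then $P(A)+Q(A^c)\le2\delta$, so (5) gives
$$
1+\frac{e^s-1}{m}\ge\frac1{2\delta}\ge1+\frac1{4\delta}.
$$
By the arithmetic–geometric mean inequality and $m\ge\sqrt{Nd}$,
$$
e^s\ge1+\frac m{4\delta}\ge\sqrt{\frac m\delta}\ge\Big(\frac{Nd}{\delta}\Big)^{1/4}.
$$
Substituting $s=r\gamma^2/(\kappa_0^2\sigma^2)$ proves the claim. Together with Proposition 1, this gives (2). $\blacksquare$
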